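# Bayesian Quantile Regression Neural Networks: The Exact Width Threshold for Posterior Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many hidden nodes a Bayesian quantile regression neural network can have while its posterior remains consistent. The network has $p$ inputs, $k_n\to\infty$ logistic hidden nodes, independent normal weights of fixed variance, and an asymmetric Laplace working likelihood. Earlier theory for this model requires $k_n\le n^a$ with $a<1$. We show that the posterior is consistent over Hellinger neighborhoods if and only if $\log k_n=o(n^{2/(3p)})$. The response needs only a finite mean and a unique conditional quantile. Sufficiency holds for every covariate distribution on the unit cube, and necessity for every nonsingular one. Below the threshold the predictive quantile converges in probability, and in $L_1$ after an explicit truncation. Without truncation a second threshold appears. For uniform covariates and $\log k_n\asymp n^b$, the posterior diverges in $L_1$ when $b>2/(5p)$, and for $p\le2$ it is $L_1$ consistent when $b<2/(5p)$.

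## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how a chosen quantile of a response depends on covariates. Its usual Bayesian version, due to Yu and Moyeed (2001), takes the asymmetric Laplace distribution (ALD) as a working likelihood. Sriram et al. (2013) justified this choice for linear models whose errors are not ALD. Ramamoorthi et al. (2015) treated uniformly bounded classes of quantile functions, and Syring and Martin (2023) treated series priors.

Networks with one logistic hidden layer approximate every continuous function on a cube (Cybenko, 1989; Funahashi, 1989), which makes them natural models for nonlinear regression. Lee (2000) proved posterior consistency for such networks in mean regression, with independent $N(0,\sigma^2)$ weights and $k_n\le n^a$ nodes, $a<1$. Jantre, Bhattacharya and Maiti (2020) carried that argument over to the Bayesian quantile regression neural network (BQRNN). Their paper is the starting point of this one. They keep the restriction $k_n\le n^a$, and their proofs take the covariates to be uniform and the errors to be exactly ALD.

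Later work has mostly concerned contraction rates for ReLU networks. Kong and Kim (2025) cover Gaussian weights, with the architecture tuned to the smoothness and the network truncated inside the likelihood. Castillo and Egels (2025) allow any sufficiently large polynomial width, and Agapiou et al. (2026) allow shallow networks of width $n$. Both use heavy-tailed weights whose scale shrinks with $n$, and work mainly with tempered posteriors. Nguyen et al. (2026) use a random width and a tempered posterior, and leave open whether truncation of the output can be avoided. On the frequentist side, Drews and Kohler (2022) prove universal consistency for over-parametrized logistic networks trained by gradient descent. None of these results locates the width at which a fixed-variance Gaussian prior stops being consistent.

In this article we locate that width for the BQRNN. Consistency extends from sublinear widths to all widths with $\log k_n=o(n^{2/(3p)})$, and no further. We use the ordinary posterior, leave the network untruncated in the likelihood, and allow the ALD to be misspecified. Counting parameters cannot reach this range. We show instead that the prior behaves like a flat prior on about $(\log k_n)^{3p/2}$ directions.

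Section 2 sets up the quantile regression problem. Section 3 describes the model, states the results and outlines the arguments. Section 4 concludes. The lemmas are in Appendix A and the proofs of the theorems are in Appendix B.

## 2. Bayesian Quantile Regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^p\times\mathbb R$, and let $P_X$ be the law of $X$. Fix $p$ and $\tau\in(0,1)$, and put $\tau_*=\min(\tau,1-\tau)$. Throughout we assume:

**(A)** $E|Y|<\infty$, and for $P_X$-almost every $x$ the law of $Y$ given $X=x$ has a unique $\tau$-quantile $\mu_0(x)$.

The check function $\rho(u)=u\{\tau-I(u<0)\}$ is convex and 1-Lipschitz, and $\tau_*|u|\le\rho(u)\le|u|$. Define
$$R(f)=E\rho(Y-f(X)),\qquad R_n(f)=\frac1n\sum_{i=1}^n\rho(Y_i-f(X_i)),\qquad R_0=R(\mu_0).$$
The ALD with unit scale has density $\tau(1-\tau)e^{-\rho(u)}$. Its distribution function $G$ satisfies $G(0)=\tau$. A function $\mu$ defines the working density $f_\mu(x,y)=G'(y-\mu(x))$ with respect to $P_X(dx)\,dy$. When the errors are ALD, $f_{\mu_0}$ is the true density.

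We write
$$\|f\|_1=\int|f|\,dP_X,\qquad d(f,g)=\int\min(|f-g|,1)\,dP_X,\qquad [u]_T=\max(-T,\min(u,T)).$$
Convergence in $d$ is convergence in $P_X$-probability.

## 3. Bayesian Quantile Regression Neural Network

### 3.1 Model

Let $\psi(u)=1/(1+e^{-u})$, and for $\gamma\in\mathbb R^{p+1}$ let $\varphi_\gamma(x)=\psi(\gamma^T(1,x))$. The network with $k=k_n$ hidden nodes is
$$\mu_\theta(x)=\beta_0+\sum_{j=1}^k\beta_j\varphi_{\gamma_j}(x).$$
Under the prior $\pi_n$, all coordinates of $\theta=(\beta,\gamma_1,\dots,\gamma_k)$ are independent $N(0,\sigma^2)$, with $\sigma$ fixed. The posterior is
$$\Pi_n(d\theta)=m_n^{-1}e^{-nR_n(\mu_\theta)}\pi_n(d\theta),\qquad m_n=\int e^{-nR_n(\mu_\theta)}\pi_n(d\theta).$$
The predictive quantile $\hat\mu_n(x)$ is the unique $\tau$-quantile of the distribution function
$$\hat F_n(y\mid x)=\int G(y-\mu_\theta(x))\,\Pi_n(d\theta).$$
The prior, likelihood and estimator are those of Theorem 1 of Jantre et al. (2020).

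### 3.2 Theoretical Validity: Posterior Consistency

Let $D_H$ denote the Hellinger distance.

**Definition 1.** The posterior is *consistent over Hellinger neighborhoods* if $\Pi_n\{D_H(f_{\mu_\theta},f_{\mu_0})\le\epsilon\}\overset p\to1$ for every $\epsilon>0$.

The squared Hellinger distance between the ALD and its translate by $u$ is continuous in $u$, vanishes only at $0$, and tends to $2$ as $|u|\to\infty$. Therefore $D_H(f_\mu,f_{\mu_0})\to0$ if and only if $d(\mu,\mu_0)\to0$. Since $d\le1$, Definition 1 is equivalent to
$$\int d(\mu_\theta,\mu_0)\,\Pi_n(d\theta)\overset p\to0.\tag{3.1}$$

The central condition on the width is
$$(\log k_n)^{3p/2}=o(n).\tag{3.2}$$
Under (3.2) one can choose truncation levels, depending only on $n$, $p$ and $k_n$, with
$$T_n\to\infty,\qquad T_n\le\log n,\qquad T_n^3(\log k_n)^{3p/2}=o(n).\tag{3.3}$$
For example, $T_n=\log n$ works whenever $\log k_n\le n^b$ with $b<2/(3p)$.

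Our first result concerns the estimator.

**Theorem 1.** *Assume (A) and let $k_n\to\infty$.*

*(a) Under (3.2), $d(\hat\mu_n,\mu_0)\overset p\to0$. Moreover $\|[\hat\mu_n]_{T_n}-\mu_0\|_1\overset p\to0$ for every $T_n$ satisfying (3.3).*

*(b) If $X$ is uniform, $p\le2$ and $\log k_n\le n^b$ for some $b<2/(5p)$, then $\|\hat\mu_n-\mu_0\|_1\overset p\to0$.*

*(c) The $o(n)$ in (3.2) cannot be replaced by $O(n)$. Let $X$ be uniform and let $Y-\mu_0(X)$ be ALD and independent of $X$. There is $c_0>0$ such that $d(\hat\mu_n,\mu_0)$ does not tend to $0$ in probability whenever $(\log k_n)^{3p/2}/n$ has a limit in $(0,c_0]$.*

For the posterior itself, (3.2) is necessary and sufficient.

**Theorem 2.** *Assume (A) and let $k_n\to\infty$.*

*(a) If (3.2) holds, the posterior is consistent over Hellinger neighborhoods.*

*(b) If (3.2) fails and $P_X$ is not singular with respect to Lebesgue measure, the posterior is not consistent over Hellinger neighborhoods.*

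Part (b) applies to every such distribution, including the correctly specified model with $\mu_0=0$. Untruncated $L_1$ consistency breaks down at smaller widths.

**Theorem 3.** *Assume (A), let $k_n\to\infty$ and let $X$ be uniform.*

*(a) If $p\le2$ and $\log k_n\le n^b$ for some $b<2/(5p)$, then $\int\|\mu_\theta-\mu_0\|_1\,\Pi_n(d\theta)\overset p\to0$.*

*(b) For every $p$, if $\log k_n\ge n^b$ for some $b>2/(5p)$, then $\Pi_n(\|\mu_\theta\|_1\le\sqrt n)\overset p\to0$.*

**Remark (the role of truncation).** Jantre et al. (2020) state untruncated $L_1$ convergence of $\hat\mu_n$ for every $p$ when $k_n\le n^a$. They deduce it from Hellinger consistency through their Corollary 3, whose proof applies Scheffé's lemma without establishing convergence of the $L_1$ norms.

That corollary fails for general priors. Take uniform $X$, ALD errors and $\mu_0=0$. Put prior mass $1/n$ on the zero network and the rest on $s_n(x)=n^3\psi(n^2-n^4x_1)$. The weights are polynomially bounded and the truth has mass $1/n$, so both prior conditions of the corollary hold. With probability tending to one, every $X_{i1}$ is at least $2n^{-2}$, so $s_n(X_i)\le n^3e^{-n^2}$ and the posterior mass of $s_n$ tends to one. Then $\hat\mu_n\ge n^3/4$ on $\{x_1\le n^{-2}\}$, and $\|\hat\mu_n\|_1\to\infty$.

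Hellinger consistency does give convergence in $d$, and Theorems 1(a) and 2(a) extend both of these conclusions in every dimension. Theorem 1(b) proves and extends the untruncated statement for $p\le2$. We neither prove nor disprove the untruncated statement for $p\ge3$.

We now outline the proofs. A typical prior draw has input weights of size $O(\sqrt{\log k})$. Up to a negligible error, such nodes lie in a space of piecewise polynomials of dimension $D\approx(\log k)^{3p/2}$ (Lemma 3). A direct prior mass bound would cost $e^{-CD\log k}$ and miss the threshold. We instead compare both the numerator and the denominator of the posterior with the prior expectation of $\exp\{-s\sum_i|\mu_\theta(X_i)|\}$. The large common factor cancels, leaving only $e^{O(D)}$. Anderson's inequality shows in the same way that few nodes become large under the posterior (Lemmas 4 and 5). A uniform law of large numbers (Lemma 6) then gives Theorem 2(a).

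For the converse we construct bumps of width $(\log k)^{-3/2}$ that can be added to the network at almost no prior cost, by spreading the change over many nodes (Lemmas 7–9). When (3.2) fails, a typical bump changes the log-likelihood by a bounded amount, so the posterior cannot rule it out. Near a corner of the cube the available resolution improves to $(\log k)^{-5/2}$, which produces the second threshold. This boundary effect parallels the instability of polynomial least squares under uniform sampling (Cohen et al., 2013).

## 4. Conclusion

With the fixed-variance normal prior, the BQRNN posterior is consistent at every polynomial width, and well beyond, even when the ALD is misspecified. For nonsingular designs, consistency holds exactly when $\log k_n=o(n^{2/(3p)})$. For uniform designs and $\log k_n\asymp n^b$ with $2/(5p)<b<2/(3p)$, the posterior is Hellinger consistent although its draws diverge in $L_1$.

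These thresholds are specific to output weights whose variance does not shrink with the width. Three questions remain open: untruncated $L_1$ consistency for $p\ge3$, the boundary case $b=2/(5p)$, and the behavior of the point estimator $\hat\mu_n$ far above the threshold (3.2).

## Appendix A. Lemmas for Posterior Consistency Proof

The letters $C,c$ denote positive constants that do not depend on $n$ or $k$. Inequalities involving $n$ are asserted for all sufficiently large $n$. The norm $|\cdot|$ is Euclidean. We use the following standard results.

**(F1)** (Anderson, 1955.) If $U$ is a centered Gaussian vector and $A$ is symmetric and convex, then $P(U+u\in A)\le P(U\in A)$ for every $u$.

**(F2)** (Cybenko, 1989.) Finite sums $\sum_j\beta_j\varphi_{\gamma_j}$ are uniformly dense in $C([0,1]^p)$.

**(F3)** (Györfi et al., 2002, Theorems 9.1, 9.4 and 9.5.) Suppose a class of functions with values in $[0,B]$ has an $\epsilon/8$-cover of size $\mathcal N$ in every empirical $L_1$ norm. Then the largest deviation between sample mean and expectation over the class exceeds $\epsilon$ with probability at most $8\mathcal Ne^{-n\epsilon^2/(128B^2)}$. If $V$ is a linear space of dimension $D$, $h$ is fixed and $\epsilon<T/2$, then $\{[v+h]_T:v\in V\}$ has an $\epsilon$-cover of size at most $3(6eT/\epsilon)^{2(D+2)}$ in every such norm.

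**(F4)** (Ledoux and Talagrand, 1991, Theorem 4.12; van der Vaart and Wellner, 1996, Lemmas 2.2.9, 2.2.10 and 2.3.1.) Let $\varepsilon_i$ be independent random signs and put $\mathfrak R(\mathcal G)=E\sup_{f\in\mathcal G}|n^{-1}\sum_i\varepsilon_if(X_i)|$. Symmetrization and contraction give
$$E\sup_{f\in\mathcal G}|(R_n-R)(f)-(R_n-R)(0)|\le4\mathfrak R(\mathcal G).$$
If $\mathcal G$ has $r$ elements, each with $L_2(P_X)$ norm at most $s$ and supremum norm at most $U$, then
$$\mathfrak R(\mathcal G)\le C\{s\sqrt{\log(2r)/n}+U\log(2r)/n\}.$$

### A.1 Risk and quantiles

The first lemma is a qualitative form of the self-calibration of the check loss; compare Steinwart and Christmann (2011).

**Lemma 1.** *Under (A), $\|\mu_0\|_1<\infty$ and $\mu_0$ minimizes $R$. For every $\epsilon>0$ there is $\delta>0$ such that $R(f)\le R_0+\delta$ implies $\|f-\mu_0\|_1\le\epsilon$.*

*Proof.* Markov's inequality gives $|\mu_0(x)|\le E(|Y|\mid X=x)/\tau_*$. Hence $w(x)=2E(|Y-\mu_0(x)|\mid X=x)$ is integrable. The function
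$$r_x(t)=E\{\rho(Y-\mu_0(x)-t)-\rho(Y-\mu_0(x))\mid X=x\}$$
is convex and nonnegative, vanishes only at $0$, and satisfies $r_x(t)\ge\tau_*|t|-w(x)$.

Put $a(x)=\min\{r_x(\epsilon),r_x(-\epsilon)\}/\epsilon>0$. By convexity, $r_x(t)\ge a(x)|t|$ for $|t|\ge\epsilon$. Splitting according to whether $a(x)\ge\eta$ gives
$$\|f-\mu_0\|_1\le\epsilon+(\eta^{-1}+\tau_*^{-1})\{R(f)-R_0\}+\tau_*^{-1}\int_{\{a<\eta\}}w\,dP_X.$$
Choosing first $\eta$ and then $\delta$ small makes the right side at most $3\epsilon$. ∎

**Lemma 2.** *Let $\Delta$ be a real random variable and let $q$ solve $EG(q-\Delta)=\tau$. For every $H\in[1,\infty]$,*
$$\min(|q|,H)\le C\,E\min(|\Delta|,H),$$
*where $C$ depends only on $\tau$.*

*Proof.* Replacing $(\tau,\Delta)$ by $(1-\tau,-\Delta)$ if necessary, assume $q>0$. Put $t=\min(q,H)$ and $u=E\min(|\Delta|,H)$. Then $\tau\ge EG(t-\Delta)$.

If $t\le1$, then $\tau\ge G(t)-u\ge\tau+ct-u$. If $t>1$, then
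$$\tau\ge G(1/2)P(\Delta\le t/2)\ge G(1/2)(1-2u/t).$$
Since $G(1/2)>\tau$, both cases give $t\le Cu$. ∎

### A.2 Lemmas for sufficiency

Put
$$L=\max\{\log k,\ n^{1/(3p)}\},\qquad N=\lceil\sqrt{24p\sigma^2L}\rceil,\qquad J=\lceil5L\rceil.$$
Divide $[0,1]^p$ into $N^p$ equal cubes. Let $V$ be the space of functions that are polynomials of degree at most $J$ on each cube. Its dimension satisfies $D\le CL^{3p/2}$, so (3.2) implies $D=o(n)$.

Write $\theta_j=(\beta_j,\gamma_j)$, and call node $j$ *large* if $|\theta_j|^2>24\sigma^2L$. Define
$$\mathcal E(\theta)=\sum_{j\text{ large}}|\theta_j|^2,\qquad\Theta_n=\{\theta:\mathcal E(\theta)\le n\log n\}.$$

**Lemma 3.** *If $|\gamma|^2\le24\sigma^2L$, then $\varphi_\gamma$ is within $e^{-3L}$ of $V$ in supremum norm. Consequently every network can be written as*
$$\mu_\theta=v+h+e,\qquad v\in V,\quad h=\sum_{j\text{ large}}\beta_j\varphi_{\gamma_j},\quad\|e\|_\infty\le e^{-L}.\tag{A.1}$$

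*Proof.* For $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^{-z}\ge0$, so $|\psi(z)|\le1$. By Cauchy's estimate, all Taylor coefficients of $\psi$ at a real point are bounded by $1$.

On each cube, $\gamma^T(1,x)$ differs from its value at the center by at most $|\gamma|\sqrt p/(2N)\le1/2$. The Taylor polynomial of degree $J$ therefore has error at most $2^{-J}\le e^{-3L}$. Summing over the nodes that are not large gives an error of at most $k\sqrt{24\sigma^2L}\,e^{-3L}\le e^{-L}$. ∎

For fixed design points put $S(f)=\sum_i|f(X_i)|$. For $0<s\le1$, let $Z_j(s)$ be the prior expectation of $e^{-sS(\mu_\theta)}$ for a network with $j\ge0$ hidden nodes.

**Lemma 4.** *The following hold uniformly over the design points and $s\in(0,1]$.*

*(a) $Z_{j+1}(s)\le Z_j(s)\le C_0nZ_{j+1}(s)$, where $C_0$ depends only on $\sigma$.*

*(b) $\int_{\{\mathcal E>0\}}\exp\{\mathcal E/(4\sigma^2)-sS(\mu_\theta)\}\,d\pi_n\le Z_k(s)/2$.*

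*(c) $Z_k(s)\le4s^{-D}Z_k(1)$.*

*Proof.* All expectations in this proof are under the prior.

(a) Given the input weights, $(\mu_\theta(X_i))_{i\le n}$ is centered Gaussian. Applying (F1) to the superlevel sets of $u\mapsto\exp(-s\sum_i|u_i|)$ shows that, for a network with $j$ nodes and any fixed function $g$,
$$Ee^{-sS(\mu_\theta+g)}\le Z_j(s).\tag{A.2}$$
Conditioning on node $j+1$ gives the first inequality. The second follows from $S(\mu+\beta_{j+1}\varphi_{\gamma_{j+1}})\le S(\mu)+n|\beta_{j+1}|$ and $Ee^{-n|\beta_{j+1}|}\ge1/(C_0n)$.

(b) For a single node,
$$q:=E\big[e^{|\theta_1|^2/(4\sigma^2)};\ |\theta_1|^2>24\sigma^2L\big]\le e^{-3L}Ee^{3|\theta_1|^2/(8\sigma^2)}=2^{p+2}e^{-3L}.$$
Consider the part of the integral on which the set of large nodes is exactly $I\ne\emptyset$. Drop the constraints on the other nodes, condition on $(\theta_j)_{j\in I}$, and use (A.2) and (a). This part is at most
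$$q^{|I|}Z_{k-|I|}(s)\le(C_0nq)^{|I|}Z_k(s).$$
The sum over $I$ is at most $\{(1+C_0nq)^k-1\}Z_k(s)$, and $nkq\le Cne^{-2L}\to0$.

(c) Let $\Gamma=\{\max_j|\gamma_j|^2\le24\sigma^2L\}$. This event contains $\{\mathcal E=0\}$, so (b) gives
$$Z_k(s)\le2E\big[e^{-sS(\mu_\theta)};\Gamma\big].$$
Fix input weights in $\Gamma$. By Lemma 3, choose $v_j\in V$ within $e^{-3L}$ of $\varphi_{\gamma_j}$, and put $v_0=1$. Write $\beta=\beta'+\beta''$, where $\beta''$ is the orthogonal projection of $\beta$ on the kernel of $\beta\mapsto\sum_j\beta_jv_j$. The two parts are independent, and $\beta'$ is isotropic Gaussian on a subspace of dimension at most $D$. Let $\mu',\mu''$ be the corresponding networks.

Since $\mu''=\sum_{j\ge1}\beta_j''(\varphi_{\gamma_j}-v_j)$, we have $E_\beta S(\mu'')\le n\sigma(k+1)e^{-3L}\le\log2$. Jensen's inequality and independence give
$$E_\beta e^{-S(\mu_\theta)}\ge\tfrac12E_\beta e^{-S(\mu')}.$$
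The density of $s\beta'$ is everywhere at most $s^{-D}$ times the density of $\beta'$. Together with (F1), this yields
$$E_\beta e^{-sS(\mu_\theta)}\le E_\beta e^{-S(s\mu')}\le s^{-D}E_\beta e^{-S(\mu')}\le2s^{-D}E_\beta e^{-S(\mu_\theta)}.$$
Integrating over $\Gamma$ proves (c). ∎

**Lemma 5.** *Assume (A), $k_n\to\infty$ and (3.2). For each $\delta>0$ there is $c>0$ such that, with probability tending to one,*
$$\Pi_n\{\theta\in\Theta_n,\ R_n(\mu_\theta)\le R_0+\delta\}\ge1-e^{-cn}.$$

*Proof.* Continuous functions are dense in $L_1(P_X)$. By (F2), there is a fixed sum $\mu^*$ of $j_0$ nodes with $\|\mu^*-\mu_0\|_1\le\delta/8$. With a prior probability $q_0>0$ that does not depend on $n$, the sum of the first $j_0$ nodes is uniformly within $\delta/8$ of $\mu^*$.

Put $K=E|Y|+1$. With probability tending to one, $R_n(\mu^*)\le R_0+\delta/4$ and $\sum_i|Y_i|\le nK$. We work on this event. The Lipschitz property of $\rho$, independence of the nodes and Lemma 4(a) give
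$$m_n\ge q_0e^{-n(R_0+\delta/2)}Z_{k-j_0}(1)\ge q_0e^{-n(R_0+\delta/2)}Z_k(1).\tag{A.3}$$

We also have $nR_n(\mu)\ge\tau_*S(\mu)-nK$. So if $R_n(\mu)>R_0+\delta$ and $t\in(0,1)$, then
$$e^{-nR_n(\mu)}\le e^{-(1-t)n(R_0+\delta)+tnK}e^{-t\tau_*S(\mu)}.$$
By (A.3) and Lemma 4(c),
$$\Pi_n\{R_n(\mu_\theta)>R_0+\delta\}\le4q_0^{-1}(t\tau_*)^{-D}\exp\big[-n\{\delta/2-t(R_0+\delta+K)\}\big].$$
For a small fixed $t$ this is exponentially small, because $D=o(n)$.

Finally, Lemma 4(b) and (c) with $s=\tau_*$ give
$$\Pi_n(\Theta_n^c)\le2q_0^{-1}\tau_*^{-D}\exp\Big\{n(K+R_0+\delta/2)-\frac{n\log n}{4\sigma^2}\Big\}\le e^{-n}.\qquad∎$$

**Lemma 6.** *If $T=T_n$ satisfies (3.3), then*
$$\sup_{\theta\in\Theta_n}\Big|\frac1n\sum_i\rho([Y_i]_T-[\mu_\theta(X_i)]_T)-E\rho([Y]_T-[\mu_\theta(X)]_T)\Big|\overset p\to0.$$

*Proof.* For $\theta\in\Theta_n$, the function $h$ in (A.1) has at most $M=n\log n/(24\sigma^2L)\le n$ nodes, and all its parameters lie in $[-n,n]$. Rounding them to multiples of $n^{-4}$ changes $h$ uniformly by $O(n^{-2})$. It leaves at most $(3n^5)^{(p+2)M}$ possibilities.

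Apply the second part of (F3) to each rounded $h$. For fixed $\epsilon$, the loss class then has $\epsilon/8$-covers with
$$\log\mathcal N\le C_\epsilon(D\log T+M\log n).$$
The losses lie in $[0,2T]$. By (3.3),
$$T^2D\log T\le CT^3\{(\log k)^{3p/2}+\sqrt n\}=o(n),\qquad T^2M\log n\le Cn^{1-1/(3p)}\log^4n=o(n).$$
The first part of (F3) completes the proof. ∎

### A.3 Lemmas for necessity

The next lemma localizes the classical inversion formula for convolution with the logistic density; see Hirschman and Widder (1955). Localization is needed because the prior supplies biases only of size $O(\sqrt{\log k})$.

**Lemma 7.** *Let $\lambda\ge1$ and let $I$ be a compact interval of length $|I|$. Let $F$ be entire and real on $\mathbb R$, with*
$$|F(t+iy)|\le e^{\lambda\{4+\operatorname{dist}(t,I)\}}\qquad(t\in\mathbb R,\ |y|\le\pi).$$
*There is a signed measure $\nu$ on $\{t:\operatorname{dist}(t,I)\le9\}$, of total variation at most $(|I|+18)e^{18\lambda}$, such that*
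$$\sup_{u\in I}\Big|F(u)-\int\psi(u-t)\,\nu(dt)\Big|\le e^{-\lambda}.$$

*Proof.* Define the entire functions
$$\chi(z)=\sqrt{\lambda/\pi}\int_{\operatorname{dist}(s,I)\le3}e^{-\lambda(z-s)^2}ds,\qquad g=F\chi.$$
On $I$ we have $0\le1-\chi\le2e^{-9\lambda}$, so $|F-g|\le2e^{-5\lambda}$ there.

Write $r=\operatorname{dist}(t,I)$. Since $|\chi(t+iy)|\le e^{\lambda y^2}\chi(t)$ and $\chi(t)\le e^{-\lambda(r-3)_+^2}$,
$$|g(t+iy)|\le\exp\big[\lambda\{14+r-(r-3)_+^2\}\big]\qquad(|y|\le\pi).\tag{A.4}$$
This bound is at most $e^{18\lambda}$ for all $r$, and at most $e^{-\lambda r}$ for $r\ge9$.

Put $A(t)=(2\pi)^{-1}\int_{-\pi}^\pi g(t+iy)\,dy$. A contour shift, justified by (A.4), shows that the Fourier transforms satisfy $\hat A(\xi)=\hat g(\xi)\sinh(\pi\xi)/(\pi\xi)$. The logistic density $\psi'$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$. Hence $g=\psi'*A$, and integration by parts gives $g=\psi*A'$, where
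$$A'(t)=\frac{g(t+i\pi)-g(t-i\pi)}{2\pi i}=\frac{\operatorname{Im}g(t+i\pi)}\pi.$$
Let $\nu$ have density $A'$ on $\{r\le9\}$. The bound on its total variation follows from (A.4). The omitted part of the convolution is at most $e^{-9\lambda}$, and $2e^{-5\lambda}+e^{-9\lambda}\le e^{-\lambda}$. ∎

For the rest of this appendix assume $\log k/\log n\to\infty$, possibly along a subsequence. Put
$$\alpha=\frac1{50(p+1)},\qquad B=\sigma\sqrt{2\alpha\log k}.$$
Call $g$ *admissible* if $g=\int\varphi_\gamma\,\nu(d\gamma)$ for a signed measure $\nu$ on $[-B,B]^{p+1}$ of total variation at most $k^\alpha$. For fixed design points, let $\Pi^y$ be the posterior law of $\mu_\theta$ given the response vector $y$, and let $m(y)$ be its normalizing constant.

**Lemma 8.** *There is a deterministic sequence $\eta_n\to0$ with the following property. Let $g$ be admissible, and let $\sum_i|y_i|$ and $\sum_i|y_i'|$ be at most $\sqrt k$. Let $A,A'$ be Borel subsets of $C([0,1]^p)$ such that $A'$ contains every function uniformly within $k^{-\alpha}$ of an element of $A+g$. Then, for every design,*
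$$\Pi^{y'}(A')\ge e^{-2s}\{\Pi^y(A)-\eta_n\},\qquad s=\sum_i|y_i'-y_i-g(X_i)|.$$

*Proof.* Divide $[-B,B]^{p+1}$ into equal cubes $Q$ whose side lies between $k^{-3\alpha}/2$ and $k^{-3\alpha}$. There are at most $k$ of them. The prior probability that $\gamma_1$ lies in a given cube is at least
$$ck^{-3\alpha(p+1)}e^{-(p+1)B^2/(2\sigma^2)}=ck^{-0.08}.$$
Let $N_Q$ be the number of $\gamma_j$ in $Q$, and let $\Gamma$ be the event that every $N_Q$ is at least $k^{0.9}$. Chernoff's bound gives $\pi_n(\Gamma^c)\le k\exp(-ck^{0.92})$.

On $\Gamma$, define $u\in\mathbb R^{k+1}$ by $u_j=\nu(Q)/N_Q$ if $\gamma_j\in Q$, with all other coordinates zero. Off $\Gamma$, put $u=0$. On $\Gamma$,
$$|u|^2\le k^{2\alpha-0.9}\le k^{-0.88},\qquad\Big\|\sum_ju_j\varphi_{\gamma_j}-g\Big\|_\infty\le(p+1)k^{-2\alpha}\le k^{-\alpha}.$$
Let $\Omega=\Gamma\cap\{|\beta^Tu|\le k^{-0.1}\}$. Given the input weights, $\beta^Tu$ is $N(0,\sigma^2|u|^2)$. Hence $\pi_n(\Omega^c)\le\exp(-k^{0.65})$.

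For any $y$ and any width, Jensen's inequality gives
$$-\log m(y)\le\sum_i|y_i|+n\sigma\sqrt{k+1}.\tag{A.5}$$
Here the right side is at most $k^{0.6}$. Since $e^{-nR_n}\le1$, the posterior probability of $\Omega^c$ given $y$ is at most $\exp(k^{0.6}-k^{0.65})$, which tends to zero.

Because $u$ depends only on the input weights, the map $(\beta,\gamma)\mapsto(\beta+u,\gamma)$ is a bijection that preserves Lebesgue measure. On $\Omega$ it has three properties:

- It sends networks in $A$ to networks in $A'$.
- It multiplies the prior density by $\exp\{-(2\beta^Tu+|u|^2)/(2\sigma^2)\}=1+o(1)$.
- The likelihood of the image at $y'$ is at least $e^{-s-nk^{-\alpha}}$ times the original likelihood at $y$.

Since $nk^{-\alpha}\to0$, a change of variables gives
$$m(y')\Pi^{y'}(A')\ge e^{-s}m(y)\{\Pi^y(A)-o(1)\}.$$
Apply this again with $(y,y',g)$ replaced by $(y',y,-g)$ and with both sets equal to the whole space. The result is $m(y)\ge e^{-s}m(y')\{1-o(1)\}$. All the $o(1)$ terms are uniform, and the two inequalities together prove the lemma. ∎

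Now put
$$W=\frac B{2p},\qquad\lambda=\frac\alpha{40}\log k,\qquad\kappa=\lambda W\asymp(\log k)^{3/2}.$$
Note that $ne^{-\lambda}\to0$. Define the Fejér bump
$$\Phi_x(z)=\prod_{l=1}^p\left(\frac{\sin\{\kappa(z_l-x_l)/2\}}{\kappa(z_l-x_l)/2}\right)^2.$$
It satisfies $0\le\Phi_x\le1$ and $\Phi_x(x)=1$. Its integral over $\mathbb R^p$, in either $x$ or $z$, is $(2\pi/\kappa)^p$.

**Lemma 9.** *(a) For every $x\in[0,1]^p$ there is an admissible $g_x$ with $\|g_x-\Phi_x\|_\infty\le e^{-\lambda}$.*

*(b) Suppose $\log k\ge n^b$ with $b>2/(5p)$, and put $r_n=n^{-1/p}/\log n$. There is an admissible $g$ such that $|g(z)|\le2$ whenever $\sum_lz_l\ge r_n$, and $\int_{[0,1]^p}|g|\,dz\ge n^3$.*

*Proof.* Let $w\in[-W,W]^p$, and let $I\subset[-B/2,B/2]$ be an interval containing $w^Tz$ for all $z\in[0,1]^p$. If $F$ satisfies the hypothesis of Lemma 7, then $F(w^Tz)$ is uniformly within $e^{-\lambda}$ of an admissible function. Indeed, $B/2+9\le B$ and $(B+18)e^{18\lambda}\le k^\alpha$.

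(a) The function $F(u)=\cos\{\lambda(u-w^Tx)\}$ is bounded by $e^{\pi\lambda}$ on the strip, so it satisfies the hypothesis. Moreover $\Phi_x(z)$ is the average of $\cos\{\lambda w^T(z-x)\}$ when the $w_l$ are independent with density $W^{-1}(1-|w_l|/W)_+$. Average the corresponding measures, whose explicit densities depend continuously on $w$.

(b) Put $a=\min(1,Wr_n)$, $w=(W,\dots,W)$, $I=[0,B/2]$ and $F(u)=\cos(\lambda\sqrt{u-a})$. This function is entire. For $\zeta=t+iy-a$ with $|y|\le\pi$,
$$|\operatorname{Im}\sqrt\zeta|^2=\frac{|\zeta|-\operatorname{Re}\zeta}2\le3+\operatorname{dist}(t,I),$$
so the hypothesis of Lemma 7 holds.

For $u\ge a$ we have $|F(u)|\le1$, which gives the first claim. For $u\le a/2$ we have $F(u)\ge\frac12e^{\lambda\sqrt{a/2}}$. Therefore
$$\int_{[0,1]^p}|F(w^Tz)|\,dz\ge\frac1{2\,p!}\Big(\frac a{2W}\Big)^pe^{\lambda\sqrt{a/2}}.$$
If $a=1$, the right side is at least $e^{\lambda/2}$, because $W\asymp\sqrt\lambda$. If $a=Wr_n$, then $a/W=r_n$ and
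$$\lambda\sqrt{a/2}\ge c\,n^{5b/4-1/(2p)}/\sqrt{\log n},$$
where the power of $n$ is positive. In both cases the integral exceeds $n^3+1$. ∎

## Appendix B. Posterior Consistency Theorem Proofs

### B.1 Theorem 2 Proof

**Part (a).** Choose $T=T_n$ satisfying (3.3). Truncation is monotone and 1-Lipschitz, so $\rho([y]_T-[u]_T)\le\rho(y-u)$. By Lemma 6, uniformly over $\theta\in\Theta_n$,
$$R([\mu_\theta]_T)\le E\rho([Y]_T-[\mu_\theta(X)]_T)+E|Y-[Y]_T|\le R_n(\mu_\theta)+o_p(1).$$
Fix $\epsilon>0$. By Lemmas 1 and 5, with probability tending to one, $\|[\mu_\theta]_T-\mu_0\|_1\le\epsilon$ outside a set of posterior mass at most $e^{-cn}$. On that set the norm is at most $\log n+\|\mu_0\|_1$. Hence
$$\int\|[\mu_\theta]_T-\mu_0\|_1\,\Pi_n(d\theta)\overset p\to0.\tag{B.1}$$
Finally,
$$d(\mu_\theta,\mu_0)\le\|[\mu_\theta]_T-\mu_0\|_1+P_X(|\mu_0|>T-1),$$
so (3.1) holds.

**Part (b).** Pass to a subsequence on which $(\log k)^{3p/2}\ge cn$. Then Lemmas 8 and 9 apply, and $\kappa^p\ge cn$. For every design,
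$$\int_{[0,1]^p}S(\Phi_x)\,dx\le n(2\pi/\kappa)^p\le C.$$
Thus $\{x:S(\Phi_x)>t\}$ has Lebesgue measure at most $C/t$. The absolutely continuous part of $P_X$ has some mass $a>0$. We can therefore fix $t$, independently of $n$ and the design, so that
$$P_X\{x:S(\Phi_x)\le t\}\ge a/2.$$

Work on the event $\sum_i|Y_i|\le n^2$, whose probability tends to one. Take any $x$ with $S(\Phi_x)\le t$, so that $S(g_x)\le t+1$. Apply Lemma 8 with $y'=y=(Y_i)$, $g=g_x$,
$$A=\{f:|f(x)-\mu_0(x)|\le1/3\},\qquad A'=A^c.$$
These sets satisfy its hypothesis because $g_x(x)\ge1-e^{-\lambda}$. We obtain
$$\Pi^y(A^c)\ge e^{-2(t+1)}\{\Pi^y(A)-\eta_n\}.$$
Whether or not $\Pi^y(A)\ge1/2$, it follows that $\Pi^y(A^c)\ge e^{-2(t+1)}/3$. Integrating over these $x$ gives
$$\int d(\mu_\theta,\mu_0)\,\Pi_n(d\theta)\ge\frac a{18}e^{-2(t+1)}.$$
So (3.1) fails. ∎

### B.2 Theorem 3 Proof

**Part (a).** Put $\Lambda=(2E|Y|+4)/\tau_*$ and
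$$\mathcal G=\{t\mu_\theta:\theta\in\Theta_n,\ 0\le t\le1,\ \|t\mu_\theta\|_1\le\Lambda\}.$$
The main step is to show that $\mathfrak R(\mathcal G)\to0$.

Here $L\le n^{b'}$ with $b'=\max\{b,1/(3p)\}<2/(5p)$. Refine the partition that defines $V$ into equal cubes of side $\ell\asymp n^{-1/p}\log^2n$. Since $NJ^2\le CL^{5/2}$, there is $\zeta>0$ with $NJ^2\ell\le n^{-\zeta}$. Fix an integer $r>2/\zeta$. Let $\mathsf P$ be the $L_2$ projection onto the functions that are polynomials of degree less than $r$ on each small cube.

By scaling, the range of $\mathsf P$ has an orthonormal basis $(b_l)$ with a fixed number of elements supported on each cube and with $\|b_l\|_\infty\le C\ell^{-p/2}$. Hence
$$\sum_l|\langle f,b_l\rangle|\le C\ell^{-p/2}\|f\|_1,\qquad\|\mathsf Pf\|_\infty\le C\min\{\|f\|_\infty,\ \ell^{-p}\|f\|_1\}.\tag{B.2}$$
For $f=t\mu_\theta\in\mathcal G$, multiply (A.1) by $t$ and write the result as $f=v+h+e$. Then
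$$f=\mathsf Pf+(1-\mathsf P)(v+e)+(1-\mathsf P)h.$$
We bound the contribution of each term to $\mathfrak R(\mathcal G)$.

*First term.* By (B.2) and (F4) applied to $(b_l)$, the contribution is at most
$$C\Lambda\left(\sqrt{\frac{\log n}{n\ell^p}}+\frac{\log n}{n\ell^p}\right)\to0.$$

*Second term.* Markov's polynomial inequality states that $\|q'\|_\infty\le2NJ^2\|q\|_\infty$ for a polynomial $q$ of degree at most $J$ on an interval of length $1/N$. Apply it coordinatewise, and use Taylor's theorem on each small cube. This gives
$$\|(1-\mathsf P)v\|_\infty\le C(NJ^2\ell)^r\|v\|_\infty\le n^{-2}\|v\|_\infty.$$
Also $\|h\|_\infty\le\mathcal E(\theta)/\sqrt{24\sigma^2L}\le n$. By (B.2),
$$\|v\|_\infty\le2\|\mathsf Pv\|_\infty\le C(\ell^{-p}\Lambda+\|h+e\|_\infty)\le Cn.$$
So the second term is uniformly $O(1/n)$.

*Third term.* Integrating first in $x_l$ shows that
$$\|\partial_l\varphi_\gamma\|_2^2\le|\gamma|\int_{\mathbb R}(\psi')^2\le|\gamma|.$$
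The range of $\mathsf P$ contains the piecewise constants. Poincaré's inequality on each small cube therefore gives $\|(1-\mathsf P)\varphi_\gamma\|_2\le C\ell|\gamma|^{1/2}$.

The functions $q_\gamma=(1-\mathsf P)\varphi_\gamma/\sqrt{1+|\gamma|}$ thus satisfy $\|q_\gamma\|_2\le C\ell$ and $\|q_\gamma\|_\infty\le C$. The map $\gamma\mapsto q_\gamma$ is $C$-Lipschitz in supremum norm. Applying (F4) to a $1/n$-net of $\{|\gamma|\le n\}$ gives
$$\mathfrak R\{q_\gamma:|\gamma|\le n\}\le C\left(\ell\sqrt{\frac{\log n}n}+\frac{\log n}n\right)\le\frac{C\log^3n}n.$$
The last inequality is the only place where $p\le2$ is used.

The function $(1-\mathsf P)h$ is a linear combination of such $q_\gamma$. The absolute values of its coefficients sum to at most
$$2\sum_{j\text{ large}}|\theta_j|^{3/2}\le CL^{-1/4}n\log n.$$
The third contribution is therefore at most $CL^{-1/4}\log^4n$, which tends to zero.

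We have shown that $\mathfrak R(\mathcal G)\to0$. By (F4) and the law of large numbers,
$$\sup_{f\in\mathcal G}|R_n(f)-R(f)|\overset p\to0.$$

Fix $\delta\in(0,1]$ and suppose that this supremum is at most $\delta$. Let $\theta\in\Theta_n$ satisfy $R_n(\mu_\theta)\le R_0+\delta$. We claim that $\|\mu_\theta\|_1\le\Lambda$. Otherwise $f=\Lambda\mu_\theta/\|\mu_\theta\|_1$ belongs to $\mathcal G$, and convexity gives
$$R_n(f)\le\max\{R_n(0),R_n(\mu_\theta)\}\le R(0)+1.$$
Hence $R(f)\le R(0)+2$. This contradicts $R(f)\ge\tau_*\Lambda-E|Y|\ge R(0)+4$. So $\mu_\theta\in\mathcal G$, and $R(\mu_\theta)\le R_0+2\delta$.

Lemmas 1 and 5 now show that, for each $\epsilon>0$,
$$\Pi_n(\|\mu_\theta-\mu_0\|_1>\epsilon)\le e^{-cn}$$
with probability tending to one.

It remains to bound the integral over this exceptional set. By Jensen's inequality,
$$\exp\Big\{\frac1{4\sigma^2}\int|\beta|^2d\Pi_n\Big\}\le\int e^{|\beta|^2/(4\sigma^2)}d\Pi_n\le\frac{2^{(k+1)/2}}{m_n}.$$
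Combine this with (A.5) and $\|\mu_\theta\|_\infty^2\le(k+1)|\beta|^2$. With probability tending to one,
$$\int\|\mu_\theta-\mu_0\|_1^2\,d\Pi_n\le Cnk^2=e^{o(n)}.$$
By the Cauchy–Schwarz inequality, the exceptional set contributes at most $e^{-cn/2+o(n)}$. This proves (a).

**Part (b).** Take $g$ and $r_n$ from Lemma 9(b). With probability tending to one, $\sum_i|Y_i|\le n^2$ and every design point has coordinate sum at least $r_n$. The second assertion holds because $nr_n^p\to0$. We work on this event.

Fix an integer $j_0\ge1$, and put $g_j=jn^{-2}g$ for $1\le j\le j_0$. These functions are admissible, and $S(g_j)\le2j_0/n$. The sets
$$A_j=\{f:\|f-g_j\|_1\le\sqrt n+1\}$$
are disjoint, because their centers are at least $n$ apart. Lemma 8 with $y'=y$ gives
$$\Pi^y(A_j)\ge\Pi_n(\|\mu_\theta\|_1\le\sqrt n)-o(1).$$
Summing over $j$ yields $\Pi_n(\|\mu_\theta\|_1\le\sqrt n)\le1/j_0+o(1)$. Since $j_0$ is arbitrary, (b) follows. ∎

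### B.3 Theorem 1 Proof

**Parts (a) and (b).** For each $x$, apply Lemma 2 with $\Delta=\mu_\theta(x)-\mu_0(x)$ and $\theta\sim\Pi_n$. Then $q=\hat\mu_n(x)-\mu_0(x)$.

Taking $H=1$ and using Theorem 2(a) gives $d(\hat\mu_n,\mu_0)\overset p\to0$. Taking $H=\infty$ and using Theorem 3(a) gives (b).

For the truncated estimator take $H=T/2$, with $T=T_n$. Where $|\mu_0(x)|\le T/2$, we have $\min(|\Delta|,T/2)\le|[\mu_\theta(x)]_T-\mu_0(x)|$. At such $x$,
$$|[\hat\mu_n(x)]_T-\mu_0(x)|\le3\min(|q|,T/2)\le C\int|[\mu_\theta(x)]_T-\mu_0(x)|\,\Pi_n(d\theta).$$
Where $|\mu_0(x)|>T/2$, the left side is at most $3|\mu_0(x)|$. Integrating in $x$, and using (B.1) and the integrability of $\mu_0$, completes (a).

**Part (c).** Let $a(n,k)$ be the expectation of $\int d(\mu_\theta,\mu_0)\,d\Pi_n$ when the width is $k$. There is an integer $j$ such that
$$a(n,k)\le1/16\quad\text{whenever } n,k\ge j\text{ and }(\log k)^{3p/2}\le n/j.$$
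Otherwise we could choose a violating pair for each $j$, pass to a subsequence with strictly increasing sample sizes, and set $k_n=n$ at all other sample sizes. That sequence would contradict Theorem 2(a). Put $c_0=1/(2j)$.

Let $k_n$ be as in (c), and suppose that $d(\hat\mu_n,\mu_0)\overset p\to0$. We derive a contradiction by Le Cam's two-point argument.

By Fubini's theorem and Markov's inequality, there are deterministic points $x=x_n$ such that
$$E\,\Pi_n\{|\mu_\theta(x)-\mu_0(x)|>1\}\le1/8,\qquad P\{|\hat\mu_n(x)-\mu_0(x)|>1/4\}\to0.\tag{B.3}$$
Hence the following three inequalities hold together with probability at least $1/2$:
$$\Pi_n\{|\mu_\theta(x)-\mu_0(x)|\le1\}\ge\tfrac12,\qquad|\hat\mu_n(x)-\mu_0(x)|\le\tfrac14,\qquad\sum_i|Y_i|\le n^2.$$
On this event, the predictive density at $x$ is at least $c_1=\frac12\min_{|u|\le2}G'(u)$ throughout $[\mu_0(x)-1,\mu_0(x)+1]$. Therefore
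$$\hat F_n(\mu_0(x)-1/2\mid x)\le\tau-c_1/4.$$

Put $Y_i'=Y_i+g_x(X_i)$, with $g_x$ from Lemma 9(a). Primes will denote quantities computed from these responses. Lemma 8 applies with $s=0$. For every real $t$ it gives
$$\Pi_n'\{\mu_\theta(x)>t+5/6\}\ge\Pi_n\{\mu_\theta(x)>t\}-\eta_n.$$
Convolving with the ALD yields $\hat F_n'(t+5/6\mid x)\le\hat F_n(t\mid x)+\eta_n$. At $t=\mu_0(x)-1/2$ the right side is less than $\tau$, so $\hat\mu_n'(x)>\mu_0(x)+1/3$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the original and shifted samples. Let $\mathcal A$ be the set of samples whose predictive quantile at $x$ exceeds $\mu_0(x)+1/3$. We have shown that $\mathbb P'(\mathcal A)\ge1/2$, while $\mathbb P(\mathcal A)\to0$ by (B.3). The data processing inequality gives
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\ge\mathbb P'(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2\to\infty.$$
On the other hand, $\rho$ is 1-Lipschitz and $\kappa^p\asymp n$, so
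$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le n\|g_x\|_1\le n(2\pi/\kappa)^p+ne^{-\lambda}=O(1).$$
This contradiction proves (c). ∎
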